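# Exact Adversarial Unlearning: What RCAD Does to Features It Never Sees

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on fewer examples than input dimensions has weights that no example touches, and maximum likelihood leaves them at their random initial values. We ask what happens to these weights under RCAD, the regularizer of Setlur et al. that maximizes entropy after a large adversarial step. Our answer covers any network with a dense first layer and any linearly independent inputs. If the generated examples are held fixed during backpropagation, then at every equilibrium the input gradients at the training points lie *exactly* in the span of the data. This unlearning has a price. When the first layer has no more units than there are unseen directions, randomly initialized RCAD can converge to a point with nonzero perturbations only if their operator norm exceeds the smallest singular value of the data. This threshold is sharp. For linear classifiers we also determine the global dynamics. Large steps from a small initialization erase the unseen weights. Small steps drive the objective to its global infimum, while the classifier converges in direction to the part of its initialization that is *orthogonal to all training data*.

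## 1 Introduction

When a model is fit to $n$ points in $d>n$ dimensions, the training loss says nothing about its response to inputs orthogonal to the data. We call such directions *unseen*. Gradient descent never updates the first-layer weights along them, and these leftover random weights provably make networks brittle [2, 3]. The standard remedies penalize either the weights or the input gradients.

Setlur et al. [1] proposed a different kind of regularizer, Reducing Confidence along Adversarial Directions (RCAD). It moves each training input along its loss gradient and rewards an uncertain prediction at the resulting point. They find that it helps most when data are scarce, and only when the step is large. They attribute the gains to the unlearning of spurious features. Their analysis is linear and sets aside directions of zero variance, on the grounds that weights along them cannot be reduced [1, Appendix A].

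However, the generated examples are built from the model's own weights, so they have components along unseen directions. This raises a question: *does RCAD unlearn features that the training data never contain?* RCAD is not a norm penalty, and its force on the unseen weights has no fixed sign. It could shrink them, grow them, or settle at a balance in between.

Our main contribution is to show that such a balance is impossible, and to identify when shrinkage can occur.

- **Unlearning is exact.** At every equilibrium of stop-gradient RCAD, the input gradients lie in the span of the data, for any depth, width and activation (Theorem 2).
- **It needs large steps.** If there are at least as many unseen directions as first-layer units, the limiting perturbation must be zero or exceed the smallest singular value of the data (Theorem 4). We prove counterparts for local minima of the RCAD objective and for trajectories that do not converge (Theorems 5 and 6).
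- **Small steps unlearn the data.** A linear classifier then reaches the optimal objective value, but its direction converges to that of its unseen initial weights (Theorem 7).

## 2 Related Work

**Table 1: Dynamics of the unseen weights.** Each method gives $\dot W_\perp=MW_\perp$. The columns of $B$ and $E$ are backpropagated loss and entropy gradients (Section 3).

| method | $M$ | sign |
|---|---|---|
| cross entropy, label smoothing, confidence penalty | $0$ | zero |
| weight decay $[\mu]$ | $-\mu I$ | negative definite |
| input-gradient penalty $[\mu]$ | $-\frac{\mu}{n}BB^\top$ | negative semidefinite |
| stop-gradient RCAD $[\alpha,\lambda]$ | $\frac{\alpha\lambda}{n}EB^\top$ | indefinite and nonsymmetric in general |

**Entropy maximization.** At step size zero, RCAD is the confidence penalty of Pereyra et al. [4]. The theory in [1] treats unit-norm linear classifiers on Gaussian data, with surrogates for the loss and the entropy. Its finite-sample step uses a sample size that grows linearly with $d$. We study the original objective when $n<d$, with no distributional assumption.

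**Weights outside the data span.** Melamed et al. [2] show that frozen unseen weights create adversarial examples in two-layer ReLU networks. Rabinovich and Weiss [3] extend this to every architecture with a linear first layer. We borrow their decomposition of that layer. In contrast to their setting, RCAD moves the unseen weights, and these weights feed back into training.

**Gradient alignment.** Kim et al. [5] conjectured that adversarial training confines input gradients to the data manifold. Srinivas et al. [6] support a related hypothesis with experiments, an informal argument for gradient penalties, and the representer theorem for linear models. Feature purification results [7, 8] analyze adversarial training for two-layer networks on structured distributions. For the two penalties in Table 1, alignment at equilibrium follows immediately from the sign of $M$. We know of no earlier exact alignment theorem for general networks in which $M$ has no sign.

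**Implicit bias.** On separable data, logistic regression maximizes the margin [9], and adversarial training maximizes a robust margin [10]. We show that small-step RCAD sends the normalized margin of every training point to zero.

## 3 RCAD Along Unseen Directions

**Notation.** The training set is $\{(x_i,y_i)\}_{i=1}^n$, and $X\in\mathbb R^{d\times n}$ has columns $x_i$. Except in Example 2, we assume $\operatorname{rank}X=n<d$. Let $X^+=X(X^\top X)^{-1}$, and let $P=I-X^+X^\top$ be the projection onto the unseen directions. Unmarked norms are Euclidean or Frobenius.

The network is $p_\omega(y\mid x)=\pi_\theta(y\mid Wx)$, where $W\in\mathbb R^{k\times d}$ and $\omega=(W,\theta)$. The head $\pi_\theta$ contains all biases and later layers. The unseen weights are $W_\perp=WP$. For $s\in\mathbb R^k$, let $\ell_i(s)=-\log\pi_\theta(y_i\mid s)$, and let $\mathcal H(s)$ be the entropy of $\pi_\theta(\cdot\mid s)$. Given $\alpha,\lambda>0$, set
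$$b_i=\nabla\ell_i(Wx_i),\qquad \tilde x_i=x_i+\alpha W^\top b_i,\qquad e_i=\nabla\mathcal H(W\tilde x_i).$$
These are the columns of $B$, $\tilde X$ and $E$. The vector $W^\top b_i$ is the input gradient of the loss, and $\Delta=\tilde X-X$ is the *perturbation matrix*. RCAD minimizes
$$L_\alpha(\omega)=\frac1n\sum_{i=1}^n\big[\ell_i(Wx_i)-\lambda\mathcal H(W\tilde x_i)\big].$$

Statements about a single $\omega$ need only the derivatives that appear in them, so they cover ReLU networks away from kinks. For statements about sequences and trajectories, we assume that $\ell_i$ and $\mathcal H$ are $C^3$ in $(\theta,s)$.

**Two versions of RCAD.** The pseudocode in [1] leaves open whether gradients pass through $\tilde x_i$. We treat both options, indexed by $\varepsilon\in\{0,1\}$. *Full-gradient RCAD* ($\varepsilon=1$) is the flow $\dot\omega=-\nabla L_\alpha$. *Stop-gradient RCAD* ($\varepsilon=0$) holds $\tilde X$ fixed when taking this gradient, as is usual in adversarial training.

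**Lemma 1 (first-layer dynamics).** *With $D_i=\nabla^2\ell_i(Wx_i)$,*
$$n\dot W=\lambda E\tilde X^\top-BX^\top+\varepsilon\alpha\lambda\Big(BE^\top W+\sum_iD_iWW^\top e_ix_i^\top\Big).\tag{1}$$
*Let $M=\frac{\alpha\lambda}{n}EB^\top$ and $V=\det(W_\perp W_\perp^\top)$. Then*
$$\dot W_\perp=(M+\varepsilon M^\top)W_\perp,\qquad \dot V=2(1+\varepsilon)(\operatorname{tr}M)\,V.\tag{2}$$

If $d\ge n+k$ and $W(0)$ has a density, then $V(0)>0$ almost surely.

**Linear classifiers.** Let $y\in\{\pm1\}$ and $p_w(y\mid x)=\sigma(y\langle w,x\rangle)$, where $\sigma$ is the sigmoid. Write
$$z_i=y_ix_i,\quad m_i=\langle w,z_i\rangle,\quad q_i=\sigma(-m_i),\quad a=\alpha\|w\|^2,\quad u_i=m_i-aq_i .$$
Here $m_i$ is the margin of $x_i$ and $u_i$ is the margin of $\tilde x_i$. The entropy at margin $u$ has derivative $-h(u)$, where $h(u)=u\sigma'(u)$. With $J_i=1+\varepsilon a\sigma'(m_i)$, Equation 1 becomes
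$$\dot w=\frac1n\sum_if_iz_i+\kappa w,\qquad f_i=q_i-\lambda J_ih(u_i),\qquad \kappa=\frac{(1+\varepsilon)\alpha\lambda}{n}\sum_iq_ih(u_i).\tag{3}$$

**Informal understanding.** In Equation 3, RCAD acts as weight decay with a coefficient chosen by the data. Generated examples that cross the decision boundary shrink $w$, and the others inflate it. For a general network and small $\alpha$, fitting the training points gives $\lambda E\approx B$, so $M\approx\frac\alpha nBB^\top$. Small-step adversarial training is known to resemble an input-gradient penalty [11]. Small-step RCAD resembles the same penalty with its sign reversed.

## 4 Examples: Can RCAD Unlearn a Feature It Never Sees?

We begin with two exact calculations for a linear classifier with $d=2$ and $\varepsilon=0$.

**Example 1 (a zero-variance feature is unlearned).** Take one point $x=(1,0)$ with label $+1$. Fix $\delta\in(0,1]$ and set
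$$q=\sigma(-1),\qquad \alpha=\frac{1+\delta}{q},\qquad \lambda=\frac{q}{\delta^2\sigma'(\delta)}.$$
On the axis $w=(m,0)$, the flow is $m\dot m=m\sigma(-m)-\lambda u^2\sigma'(u)$, where $u=m-\alpha m^2\sigma(-m)$. At $m=1$ we have $u=-\delta$, so the right side vanishes. Its derivative there is
$$q^2-\frac q\delta\big(2-\delta\tanh(\delta/2)\big)\big((1+\delta)(1+q)-1\big)\le-\frac{q^2}2 .$$
Also $\dot w_2=\kappa w_2$, with $\kappa=-(1+\delta)q/\delta$ at this point. Hence $w=(1,0)$ is exponentially stable, and nearby trajectories erase the unseen weight $w_2$. The perturbation has norm $(1+\delta)\sigma_{\min}(X)$.

**Example 2 (dependent inputs allow a balance).** Take $x_1=(1,0)$ and $x_2=(2,0)$, both with label $+1$, and let $w=(1,1)$. The sum $q_1h(u_1)+q_2h(u_2)$ is positive at $\alpha=0$ and negative for large $\alpha$. Choose $\alpha$ so that it vanishes.

Since $u_1<u_2$ and $q_1>q_2$, we get $h(u_2)>-h(u_1)>0$. Thus $\lambda=(q_1+2q_2)/(h(u_1)+2h(u_2))$ is positive, and it makes $w$ an equilibrium. The unseen weight survives because the two examples pull on it in opposite directions.

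## 5 Analysis: When Does RCAD Unlearn?

All proofs are in Appendices A and B.

### 5.1 What has been unlearned at an equilibrium?

With linearly independent inputs, the cancellation in Example 2 cannot occur in any architecture.

**Theorem 2 (exact unlearning).** *Let $\varepsilon=0$ and $\alpha,\lambda>0$. At every $\omega$ with $\dot W=0$,*
$$\nabla_x\log p_\omega(y_i\mid x_i)\in\operatorname{span}\{x_1,\dots,x_n\}\qquad\text{for all }i.$$
*Equivalently, $B^\top W_\perp=0$.*

Stationarity along the unseen directions gives only $EB^\top W_\perp=0$. The key step is that stationarity along the *seen* directions forces $E$ to be injective on the range of $B^\top$, so $E$ can be cancelled. At equilibrium, every generated example is therefore a linear combination of training inputs.

**Corollary 3.** *Let $\varepsilon=0$.*

1. *If $\dot W=0$ and the $b_i$ span $\mathbb R^k$, then $W_\perp=0$.*
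2. *Suppose $\dot W=0$, the softmax logits are affine in $Wx$, and every class occurs in the data. Then $p_\omega(\cdot\mid x+v)=p_\omega(\cdot\mid x)$ for every $x$ and every unseen $v$.*
3. *Along any bounded sequence of parameters with $\dot W\to0$, we have $B^\top W_\perp\to0$.*

The proof of Theorem 2 uses no property of the entropy. It also covers training on a mixture of clean examples and one-step $\ell_2$ adversarial examples (Appendix A.2). For equilibria of that method, it proves the conjecture of [5] with the data manifold replaced by the span of the data.

### 5.2 How large must the step be?

**Theorem 4 (sharp threshold).** *Let $\varepsilon=0$.*

1. *If $\dot W=0$ and $\|\Delta\|_{\rm op}\le\sigma_{\min}(X)$, then $M+M^\top\succeq\frac\alpha nBB^\top$.*
2. *If a trajectory with $V(0)>0$ converges, then its limit satisfies*
$$B=0\qquad\text{or}\qquad\|\Delta\|_{\rm op}>\sigma_{\min}(X).$$
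3. *Part 2 becomes false if $\sigma_{\min}(X)$ is multiplied by any constant greater than one.*

The threshold does not depend on $\lambda$ or on the head. It concerns the whole matrix $\Delta$, so many aligned steps can exceed it even if each is shorter than an input. It agrees qualitatively with the step-size ablation in [1, Section 4.4].

The case $B=0$ means that the loss has zero gradient at every $Wx_i$. This never happens for a linear classifier. By Euler's identity, it is also impossible if the logits are positively homogeneous in $Wx$ and some training point is classified strictly correctly.

A similar bound holds for the objective itself. Its Hessian condition is satisfied by every ReLU network with a softmax output, away from kinks.

**Theorem 5 (no local minima with small steps).** *Let $d\ge n+k$, and let $\omega$ be a local minimizer of $L_\alpha$. Suppose each $\ell_i$ is $C^2$ near $Wx_i$ with $D_i\succeq0$, and $\mathcal H$ is $C^1$ near each $W\tilde x_i$. Then $\Delta=0$ or $\|\Delta\|>\frac12\sigma_{\min}(X)$.*

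The next result makes no convergence assumption, so it also excludes cycles.

**Theorem 6 (escape).** *Let $\varepsilon\in\{0,1\}$, fix $\lambda>0$, and let $\Omega$ be a compact set of parameters on which $B\ne0$. There are $\alpha_0,C>0$ such that for $0<\alpha\le\alpha_0$, every trajectory starting in $\Omega$ with $V(0)>0$ leaves $\Omega$ by time $C(1+|\log V(0)|)/\alpha$.*

### 5.3 Where does RCAD go when the step is small?

For linear classifiers we can follow the trajectory for all time. Let $\bar z=\frac1n\sum_iz_i$.

**Theorem 7 (global dynamics).** *Fix the data, $\lambda>0$ and $\varepsilon\in\{0,1\}$.*

1. *For every $R>0$ there is $\alpha_0>0$ with the following property. If $0<\alpha\le\alpha_0$, $\|w(0)\|\le R$ and $Pw(0)\ne0$, then as $t\to\infty$,*
$$L_\alpha(w(t))\to\inf L_\alpha=-\lambda\log2,\qquad \frac{w(t)}{\|w(t)\|}\to\frac{Pw(0)}{\|Pw(0)\|},$$
$$m_i(t)\sim\tfrac12\log t\quad\text{for all }i,\qquad \|w(t)\|^2\sim(1+\varepsilon)\sqrt{t/\alpha}\,(\log t)^{1-\varepsilon/2}.$$
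2. *For every $\alpha>0$, the same limits hold for a nonempty open set of initializations.*
3. *For all sufficiently large $\alpha$, every trajectory with $\|w(0)\|\le\alpha^{-1/2}$ converges exponentially fast to the same point $w_\alpha$, and $Pw_\alpha=0$. As $\alpha\to\infty$,*
$$\alpha^{2/3}w_\alpha\to\frac{2\bar z}{\big((1+\varepsilon)\lambda\|\bar z\|^2\big)^{1/3}}.$$

In part 1, both terms of the objective approach their ideal values: the training loss vanishes and the generated examples reach maximal entropy. Yet the limiting direction does not depend on the labels. An arbitrarily small nonzero $Pw(0)$ is enough to cause this.

**Test accuracy.** Consider the Gaussian model of [1] with identity covariance, $x\sim\mathcal N(y(\beta,0,\dots,0),I_d)$. The accuracy of $w$ is $\Phi(\beta w_1/\|w\|)$, where $\Phi$ is the standard normal distribution function. Draw $w(0)$ uniformly from a sufficiently small sphere about the origin.

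With small steps, the limiting direction is uniform on the unit sphere of the unseen subspace. Its first coordinate has second moment at most $1/(d-n)$, so
$$\mathbb E\,\big|\text{limiting accuracy}-\tfrac12\big|\le\frac{\beta}{\sqrt{2\pi(d-n)}} .$$
With large steps, the limiting accuracy tends to $\Phi(\beta\bar z_1/\|\bar z\|)$ as $\alpha\to\infty$. When $n\to\infty$ and $d/n\to r$, this converges in probability to $\Phi(\beta^2/\sqrt{\beta^2+r})$. Here RCAD generalizes when it stops at a finite equilibrium, and performs at chance when it follows the small-step path to its global infimum.

## 6 Conclusion

RCAD acts on weights that the training data never touch. At equilibrium, its stop-gradient version removes their contribution to every training input gradient. Small steps have the opposite effect, and in the linear case they amplify these weights until they determine the classifier.

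Our results have several limits. For nonlinear networks we constrain equilibria but do not prove convergence, and the step-size results need $d\ge n+k$. Theorem 2 is proved only for the stop-gradient version. The constants $\alpha_0$ are not explicit, and Theorem 7 does not fully describe intermediate steps. We work in continuous time, with a dense first layer and no weight decay, so the convolutional experiments of [1] lie outside our setting.

## Appendix Outline

A. Proofs for general networks.

B. Proof of Theorem 7.

The positive constants $c,C$ may change from line to line. They never depend on $\alpha$ or on time.

## A Proofs for General Networks

**Informal proof outline.** We split the stationarity equation into its seen and unseen parts. The seen part expresses $B$ through $E$ and a square matrix $T$, which records the coordinates of the generated examples in the basis of training inputs. Invertibility of $T$ on the range of $B^\top$ gives Theorem 2, and its positivity gives Theorem 4. Theorem 5 uses a trace identity, and Theorem 6 uses the growth of $V$.

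### A.1 Proof of Lemma 1

We have $W\tilde x_i=Wx_i+\alpha WW^\top b_i$. Its derivative with respect to $W$ in direction $U$ is
$$U\tilde x_i+\alpha WU^\top b_i+\alpha WW^\top D_iUx_i .$$
The stop-gradient version keeps only the first term. Taking the inner product with $\lambda e_i$ and subtracting the loss derivative $\langle b_i,Ux_i\rangle$ gives Equation 1.

Multiplying by $P$ and using $X^\top P=0$ gives the equation for $W_\perp$. Thus $W_\perp(t)=Y(t)W_\perp(0)$, where $\dot Y=(M+\varepsilon M^\top)Y$ and $Y(0)=I$. Since $V(t)=(\det Y(t))^2V(0)$, Liouville's formula gives the equation for $V$. ∎

### A.2 Proof of Theorem 2 and Corollary 3

Define
$$T=\tilde X^\top X^+=I_n+\alpha B^\top WX^+,\qquad \mathcal S=\operatorname{range}(B^\top)\subseteq\mathbb R^n .$$
Stationarity says that $\lambda E\tilde X^\top=BX^\top$. Multiplying on the right by $X^+$ and by $P$ gives
$$B=\lambda ET,\qquad EB^\top W_\perp=0.\tag{4}$$

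The range of $T-I$ lies in $\mathcal S$, so $T$ maps $\mathcal S$ into itself. The matrix $B$ is injective on $\mathcal S=(\ker B)^\perp$. By the first identity in Equation 4, $T$ is injective on $\mathcal S$, and is therefore a bijection of $\mathcal S$. The same identity now shows that $E$ is injective on $T\mathcal S=\mathcal S$.

The columns of $B^\top W_\perp$ lie in $\mathcal S$, and $E$ annihilates them by the second identity. Hence they vanish, which proves Theorem 2.

Part 1 of the corollary is immediate. Part 3 follows by passing to convergent subsequences.

For part 2, let $r$ be the change in the logits caused by adding $v$ to the input. It does not depend on $x$. Theorem 2 gives $r_{y_i}=\sum_yp_\omega(y\mid x_i)\,r_y$ for every $i$. Choose $i$ so that $y_i$ maximizes $r_y$. All softmax probabilities are positive, so $r$ is a constant vector and the prediction is unchanged. ∎

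**Remark.** The matrix $E$ was arbitrary, so the entropy may be replaced by any auxiliary loss. We may also take $\tilde X=X+W^\top BS$ for a positive diagonal matrix $S$ of step sizes. The proof then applies with $\mathcal S=\operatorname{range}(SB^\top)$. Indeed, $B$ is injective on this subspace, because $BSB^\top\xi=0$ implies $B^\top\xi=0$. This covers normalized gradient steps.

### A.3 Proof of Theorem 4

The hypothesis of part 1 gives $\|T-I\|_{\rm op}=\|\Delta^\top X^+\|_{\rm op}\le1$. Fix $\xi\in\mathbb R^k$. By Appendix A.2, there is $r\in\mathcal S$ with $Tr=B^\top\xi$. Equation 4 gives
$$\xi^\top M\xi=\frac\alpha n\,\xi^\top\lambda ETr=\frac\alpha n\,\xi^\top Br=\frac\alpha n\langle Tr,r\rangle .$$
Part 1 follows from
$$2\langle Tr,r\rangle=\|Tr\|^2+\|r\|^2-\|(T-I)r\|^2\ge\|B^\top\xi\|^2 .$$

The limit of a convergent trajectory is an equilibrium. Suppose it has $B\ne0$ and $\|\Delta\|_{\rm op}\le\sigma_{\min}(X)$. By part 1, $\operatorname{tr}M(t)$ has a positive limit. Equation 2 then gives $V(t)\to\infty$, which contradicts convergence. This proves part 2.

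The equilibrium in Example 1 attracts an open set, which contains points with $V=w_2^2>0$. It has $B\ne0$, and $\delta$ can be arbitrarily small. This proves part 3. ∎

### A.4 Proof of Theorem 5

Let $N=-n(M+M^\top)$. We first show that $N\succeq0$. Stationarity and Equation 2 give $NW_\perp=0$, so $N=0$ if $W_\perp$ has rank $k$.

Otherwise, since $d-n\ge k$, there is an unseen unit vector $v$ with $Wv=0$. Replacing $W$ by $W+t\xi v^\top$ leaves $WX$ unchanged and adds $t^2\xi\xi^\top$ to $WW^\top$. The objective changes by $-t^2\xi^\top M\xi+o(t^2)$. Local minimality gives $N\succeq0$.

Now set
$$Q=W^\top NW\succeq0,\qquad g_i=W^\top b_i,\qquad K_i=I+\alpha W^\top D_iW\succeq I,$$
and let $x_i^+$ be the $i$th column of $X^+$. Multiply Equation 1, with $\varepsilon=1$ and $\dot W=0$, by $W^\top$ on the left and by $x_i^+$ on the right. This gives $\lambda K_iW^\top e_i=g_i+Qx_i^+$.

Let $\Delta'$ have columns $\alpha K_i^{-1}g_i$, so that $\|\Delta'\|\le\|\Delta\|$. Then
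$$\operatorname{tr}Q=-2\alpha\lambda\sum_i\langle g_i,W^\top e_i\rangle=-2\alpha\sum_ig_i^\top K_i^{-1}g_i-2\operatorname{tr}\big(QX^+\Delta'^\top\big).$$
Since $Q\succeq0$, the last trace is at most $(\operatorname{tr}Q)\|\Delta\|/\sigma_{\min}(X)$ in absolute value. If $\|\Delta\|\le\frac12\sigma_{\min}(X)$, it follows that $\sum_ig_i^\top K_i^{-1}g_i\le0$. Hence every $g_i$ vanishes, and $\Delta=0$. ∎

### A.5 Proof of Theorem 6

Assume $\alpha\le1$. Both vector fields are $C^1$ in $(\alpha,\omega)$ and equal $-\nabla L_0$ at $\alpha=0$. While the trajectory stays in $\Omega$, we therefore have $\|\dot\omega+\nabla L_0\|\le C\alpha$. Hence $\frac{d}{dt}L_0\le-\frac12\|\nabla L_0\|^2+C\alpha^2$. Since $L_0$ is bounded on $\Omega$,
$$\int_0^t\|\nabla L_0\|^2\le C(1+\alpha^2t).$$

Let $E_0$ be the value of $E$ at $\alpha=0$. Then $B-\lambda E_0=n(\nabla_WL_0)X^+$ and $\|E-E_0\|\le C\alpha$. Also $\|B\|\ge c$ on $\Omega$. Thus
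$$\frac{2n}{\alpha}\operatorname{tr}M=2\lambda\langle E,B\rangle\ge\|B\|^2-\|B-\lambda E\|^2\ge c-C\|\nabla L_0\|^2-C\alpha^2 .$$
Integrating Equation 2 gives $\log V(t)-\log V(0)\ge\alpha(ct-C-C\alpha^2t)$. For small $\alpha$, the last term can be absorbed into the first. Since $V$ is bounded above on $\Omega$, the time bound follows. ∎

## B Proof of Theorem 7

**Setup.** Let $G_{ij}=\langle z_i,z_j\rangle$, so $G\succ0$. For a scalar margin $m$, define
$$q=\sigma(-m),\qquad u=m-aq,\qquad J=1+\varepsilon a\sigma'(m),\qquad f(m,a)=q-\lambda Jh(u).$$
Write $\mathbf m=(m_i)$ and $\mathbf f=(f(m_i,a))$. Equation 3 gives the closed system
$$\dot{\mathbf m}=\frac1nG\mathbf f+\kappa\mathbf m,\qquad \dot a=\frac{2\alpha}n\langle\mathbf m,\mathbf f\rangle+2\kappa a,\qquad \kappa=\frac{(1+\varepsilon)\alpha}n\sum_i\frac{q_i(q_i-f_i)}{J_i},\tag{5}$$
together with
$$Pw(t)=\exp\Big(\int_0^t\kappa\Big)\,Pw(0).\tag{6}$$
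Solutions exist for all time. For $\varepsilon=0$ the vector field grows at most linearly, and for $\varepsilon=1$ it is the negative gradient of a function bounded below.

**Informal proof outline.** We use the standard separation into fast and slow variables [12], with $\mathbf m$ fast and $a$ slow.

- **Lemma 8** finds a curve along which $\mathbf f=0$, defined for all large $a$.
- **Lemma 9** shows that a thin tube around this curve traps trajectories and carries them to infinity.
- **Lemma 10** bounds the margins when $a$ is frozen.
- **Finally,** for small $\alpha$, growth of the unseen weights pushes every trajectory into the tube.

### B.1 Technical lemmas

Write $\Lambda=\log a$. Asymptotic notation in Lemmas 8 and 9 refers to $a\to\infty$.

**Lemma 8 (a unique zero).** *Uniformly on the strip $|u|\le1$,*
$$m\sim\Lambda,\qquad q\sim\Lambda/a,\qquad J\sim\Lambda^\varepsilon,\qquad c\Lambda^{1+\varepsilon}\le-\partial_mf\le C\Lambda^{1+\varepsilon}.$$
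*For large $a$, the function $f(\cdot,a)$ has exactly one real zero $\mu(a)$. At this zero $u=O(\Lambda/a)$, and $\mu'(a)=O(1/a)$.*

*Proof.* The map $m\mapsto u$ is an increasing bijection of $\mathbb R$, with derivative $1+a\sigma'(m)$. On the strip, $a=(m+O(1))(1+e^m)$. This gives the estimates for $m$, $q$ and $J$.

On $[-1,1]$, the function $h'(u)=\sigma'(u)(1-u\tanh(u/2))$ lies between two positive constants. We have
$$\partial_mf=-\sigma'(m)-\lambda J\big(1+a\sigma'(m)\big)h'(u)-\lambda\varepsilon a\sigma''(m)h(u).$$
The middle term has order $\Lambda^{1+\varepsilon}$, the first is $o(1)$, and the last is $O(\varepsilon\Lambda)$. This proves the bounds on $\partial_mf$.

Clearly $f>0$ when $u\le0$. When $u\ge1$, use $q\le e^{-m}=e^{-u}e^{-aq}$ and $h(u)\ge ue^{-u}/4$ to get
$$f\le e^{-u}\big(e^{-aq}-\lambda u/4\big).$$
This is negative if $u>4/\lambda$. It is also negative if $1\le u\le4/\lambda$ and $a$ is large, since then $aq=m-u\to\infty$ uniformly. So there is exactly one zero, and it lies in the strip.

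At this zero, $0<\lambda h(u)\le q$, which gives $u=O(\Lambda/a)$. Finally,
$$\partial_af=\lambda Jqh'(u)-\lambda\varepsilon\sigma'(m)h(u)=O(\Lambda^{1+\varepsilon}/a),$$
and the implicit function theorem gives the bound on $\mu'$. ∎

Let $\boldsymbol\delta=\mathbf m-\mu(a)\mathbf 1$ and $\|\boldsymbol\delta\|_*^2=\boldsymbol\delta^\top G^{-1}\boldsymbol\delta$. Define the tube
$$\mathcal T_A=\big\{(\mathbf m,a):\ a\ge A,\ \|\boldsymbol\delta\|_*\le a^{-3/2}\big\}.$$

**Lemma 9 (trapping).** *For every $\bar\alpha>0$ there is $A$ such that the following holds for all $0<\alpha\le\bar\alpha$. A trajectory that enters $\mathcal T_A$ stays there and satisfies all the limits in part 1 of Theorem 7.*

*Proof.* On the strip, $\partial_mu=O(\Lambda)$. So in the tube, the segment from $\mu(a)$ to each $m_i$ lies in the strip, and $u_i=O(\Lambda/a)$. Lemma 8 and the mean value theorem give
$$\langle\boldsymbol\delta,\mathbf f\rangle\le-c\Lambda\|\boldsymbol\delta\|_*^2,\qquad f_i=O(\Lambda^2a^{-3/2})=o(q_i).$$
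Substituting in Equation 5, we obtain, uniformly in the tube and in $\alpha$,
$$\kappa\sim(1+\varepsilon)\alpha\frac{\Lambda^{2-\varepsilon}}{a^2},\qquad \dot a\sim2(1+\varepsilon)\alpha\frac{\Lambda^{2-\varepsilon}}{a}.\tag{7}$$
In particular, $\dot a>0$ in the tube when $A$ is large. Moreover,
$$\dot{\boldsymbol\delta}=\tfrac1nG\mathbf f+\kappa\mathbf m-\mu'(a)\dot a\mathbf 1=\tfrac1nG\mathbf f+O(\alpha\Lambda^3a^{-2}).$$
On the boundary $\|\boldsymbol\delta\|_*=a^{-3/2}$, it follows that
$$\frac d{dt}\log\big(a^{3/2}\|\boldsymbol\delta\|_*\big)\le-c\Lambda+C\bar\alpha\Lambda^3a^{-1/2}<0$$
when $A$ is large. Hence the tube is forward invariant, and Equation 7 gives $a\to\infty$.

Equation 7 also gives $\frac d{dt}(a^2\Lambda^{\varepsilon-2})\to4(1+\varepsilon)\alpha$. Therefore $\Lambda\sim\frac12\log t$ and
$$a\sim(1+\varepsilon)\sqrt{\alpha t}\,(\log t)^{1-\varepsilon/2}.$$
These are the stated rates for $m_i$ and for $\|w\|^2=a/\alpha$.

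Since $m_i\to\infty$ and $u_i\to0$, the objective tends to its lower bound $-\lambda\log2$. Finally, $\|(I-P)w\|=\|\mathbf m\|_*=O(\log t)=o(\|w\|)$. Equation 6 then identifies the limiting direction. ∎

Fix $A$ from Lemma 9 with $\bar\alpha=1$. For $a\in[0,A+1]$, the function $f$ and its first derivatives are bounded, and $f\ge\frac12$ when $m\le0$. Also $f\sim-\lambda me^{-m}$ as $m\to\infty$, uniformly in $a$. Choose $\rho>0$ so that $f<0$ whenever $m\ge\rho$. The potential
$$\Psi(\mathbf m,a)=-\sum_i\int_0^{m_i}f(r,a)\,dr$$
is bounded below and satisfies $\nabla_{\mathbf m}\Psi=-\mathbf f$.

**Lemma 10 (frozen dynamics).** *For fixed $a\in[0,A+1]$, every solution of $\dot{\mathbf m}=\frac1nG\mathbf f$ eventually stays in $[0,\rho]^n$.*

*Proof.* We have $\dot\Psi=-\frac1n\mathbf f^\top G\mathbf f$, so $\int_0^\infty\|\mathbf f\|^2<\infty$. Since $\mathbf f$ is Lipschitz in time, $\mathbf f\to0$. Now $|f|$ is bounded away from zero on $(-\infty,0]$ and on compact subsets of $[\rho,\infty)$. By continuity, each $m_i$ either eventually stays in $[0,\rho]$ or tends to $+\infty$.

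Let $\boldsymbol\gamma=G^{-1}\mathbf m$, so that $\dot\gamma_i=f_i/n$. If $m_i\to+\infty$, then $\gamma_i$ is eventually decreasing, and hence bounded above. Thus $\gamma_im_i\le C\|\mathbf m\|$ at large times. If $m_i$ stays bounded, the same inequality holds because $|\gamma_i|\le C\|\mathbf m\|$.

Summing gives $\mathbf m^\top G^{-1}\mathbf m\le C\|\mathbf m\|$. So $\mathbf m$ is bounded, and no coordinate tends to infinity. ∎

### B.2 Proof of parts 1 and 2

For part 1, assume $\alpha\le1$ and $\alpha R^2<A$. Let $t_*\le\infty$ be the first time at which $a=A+1$. By Lemma 9, it suffices to show that the trajectory enters $\mathcal T_A$.

**The margins stay bounded until $t_*$.** Choose $R_1>\max(\sqrt n\rho,\ R\|X\|_{\rm op})$ and let
$$\mathcal D=\{\|\mathbf m\|\le R_1\}\times[0,A+1].$$
The trajectory starts in $\mathcal D$. By Lemma 10, continuous dependence and compactness, there are $\bar\tau,\eta>0$ with the following property. From every point of $\mathcal D$, the frozen solution satisfies $\|\mathbf m(\tau)\|\le R_1-\eta$ at some time $\tau\in[1,\bar\tau]$.

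Equation 3 gives $|\kappa|\le C\alpha$. Before $t_*$, we therefore have
$$\dot{\mathbf m}=\tfrac1nG\mathbf f+O(\alpha\|\mathbf m\|),\qquad \dot a=O\big(\alpha(1+\|\mathbf m\|)\big).$$
Start from any point of $\mathcal D$ and run for time $\bar\tau$, or until $t_*$ if that comes first. By Grönwall's inequality, $\|\mathbf m\|$ stays below a constant $R_2$, and $\mathbf m$ stays within $C\alpha$ of the frozen solution.

If $C\alpha<\eta$, the trajectory is back in $\mathcal D$ after time $\tau$, unless it has reached $t_*$. Iterating gives $\|\mathbf m\|\le R_2$ up to time $t_*$.

**The time $t_*$ is finite.** On this bounded region, $|\dot a|\le C\alpha$ and $\dot\Psi\le-c\|\mathbf f\|^2+C\alpha$. Thus for finite $s\le t\le t_*$,
$$\int_s^t\|\mathbf f\|^2\le C\big(1+\alpha(t-s)\big).\tag{8}$$
Here $q_i\ge c$ and $1\le J_i\le C$. Since $q_i(q_i-f_i)\ge\frac12(q_i^2-f_i^2)$, Equation 5 gives $\kappa\ge\alpha(c-C\|\mathbf f\|^2)$.

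For small $\alpha$, Equations 6 and 8 now give
$$\|Pw(t)\|\ge e^{\alpha(ct-C)}\|Pw(0)\|.$$
But $\alpha\|Pw\|^2\le A+1$ before $t_*$. Since $Pw(0)\ne0$, we conclude that $t_*<\infty$.

**The trajectory enters the tube.** Let $s$ be the last time before $t_*$ at which $a=A$. Since $|\dot a|\le C\alpha$, we have $t_*-s\ge c/\alpha$. By Equation 8, there is a time in $[s,t_*]$ at which $\|\mathbf f\|^2\le C\alpha$.

By Lemma 8, $\|\mathbf f\|$ is bounded away from zero on the compact set
$$\big\{\|\mathbf m\|\le R_2,\ \ A\le a\le A+1,\ \ \|\boldsymbol\delta\|_*\ge a^{-3/2}\big\}.$$
This bound does not depend on $\alpha$. For small $\alpha$, the trajectory is therefore in $\mathcal T_A$ at the time just found. None of the smallness conditions on $\alpha$ involved $\|Pw(0)\|$, so part 1 follows.

For part 2, apply Lemma 9 with $\bar\alpha=\alpha$. For large $a$, choose $w$ with all margins equal to $\mu(a)$ and with $\|Pw\|^2=a/\alpha-\mu(a)^2\|\mathbf 1\|_*^2>0$. A neighborhood of this $w$ maps into the tube. ∎

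### B.3 Proof of part 3

Let $\nu=\alpha^{-1/3}\le1$ and $w=\nu^2v$. Then
$$a=\nu\|v\|^2,\qquad m_i=\nu^2\langle v,z_i\rangle,\qquad u_i=\nu\hat u_i,\qquad\text{where }\hat u_i=\nu\langle v,z_i\rangle-q_i\|v\|^2 .$$
After rescaling time, Equation 3 becomes $\dot v=F_\nu(v)$, with
$$F_\nu(v)=\frac1n\sum_if_iz_i+\frac{(1+\varepsilon)\lambda}n\sum_iq_i\hat u_i\sigma'(\nu\hat u_i)\,v .$$
This field is smooth in $(\nu,v)$, including at $\nu=0$, where
$$F_0(v)=\frac{\bar z}2-\frac{(1+\varepsilon)\lambda}{16}\|v\|^2v .$$

The field $F_0$ is the negative gradient of a strictly convex function. Its unique zero $v_*$ is the limit stated in the theorem. Linear independence gives $\bar z\ne0$, so $v_*\ne0$ and the Jacobian of $F_0$ at $v_*$ is negative definite.

The initial condition says that $a\le1$. On the region $a\le1$, the quantities $m_i$, $u_i$ and $f_i$ are bounded, while $q_i$ and $\sigma'(u_i)$ are bounded away from zero. Hence
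$$\langle F_\nu(v),v\rangle\le C\|v\|+C\|v\|^3-c\|v\|^4 .$$
Choose $R_0>\|v_*\|+1$ so that the right side is at most $-1$ whenever $\|v\|\ge R_0$. If $\nu R_0^2<1$, the trajectory remains in $\{a\le1\}$, enters the ball $\|v\|\le R_0$, and stays there.

On this ball, $F_\nu\to F_0$ in $C^1$. Choose a small closed ball $\mathcal U$ centered at $v_*$ on which the Jacobian of $F_0$ is negative definite. Strict convexity gives $\langle F_0(v),v-v_*\rangle\le-c$ for all $\|v\|\le R_0$ outside the interior of $\mathcal U$. For small $\nu$, both properties persist for $F_\nu$, with the Jacobian replaced by its symmetric part.

Every trajectory therefore enters $\mathcal U$ and stays there. The flow contracts $\mathcal U$ at an exponential rate, so all these trajectories converge exponentially fast to one equilibrium. The span of the data is invariant and contains $v_*$, so this equilibrium lies in the span. Since $\mathcal U$ can be taken arbitrarily small, the equilibrium tends to $v_*$ as $\nu\to0$. ∎
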